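# The Price of Feasibility for Stochastic Cubic Newton with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Cubic Newton with momentum owes its $\varepsilon^{-7/2}$ complexity to implicit transport, which samples the gradient at an extrapolated point. Under a constraint, this point can be infeasible. We show that the violations are unavoidable, and we determine how many are needed. Over row-stochastic matrices, every randomized first-order method that queries only feasible points needs $\Omega(\varepsilon^{-4})$ samples, although the Hessian is Lipschitz. With $\Theta(\varepsilon^{-a})$ samples, $7/2<a<4$, the optimal number of infeasible queries is $\Theta(\varepsilon^{-(14-3a)})$. At the optimal rate, a constant fraction of all queries must be infeasible. The results extend to stochastic Hessians, in the noise regime where implicit transport is optimal. There we determine the complexity of feasible methods up to a logarithmic factor, and attain it by transporting the gradient with the Hessian momentum.

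## 1 Introduction

### 1.1 Motivation

Consider the problem
$$\min_{x\in Q} f(x),$$
where $Q\subseteq\mathbb R^d$ is a known closed convex set, and $f$ is a non-convex function with an $L$-Lipschitz Hessian. We observe gradients and Hessians with noise levels $\sigma_g$ and $\sigma_h$.

Chayti, Doikov and Jaggi (2025), CDJ below, make the Cubic Newton method converge with one sample per iteration. Writing $G$ for a gradient sample, their estimate is
$$g_t=(1-\alpha)g_{t-1}+\alpha G(y_t),\qquad y_t=x_t+\tfrac{1-\alpha}{\alpha}(x_t-x_{t-1}).\tag{IT}$$
For $Q=\mathbb R^d$ and initial gap $F_0$, the leading term of their complexity is
$$T_1=F_0L^{1/2}\sigma_g^2\,\varepsilon^{-7/2}.$$

Their convex analysis also allows a constraint. The iterates $x_t$ then stay in $Q$, but nothing keeps $y_t$ there. This matters when the oracle is an experiment. If $x$ is a table of probabilities, such as a tabular policy, one cannot sample from a $y_t$ with negative entries. We therefore ask:

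> *Must a method leave the feasible set to obtain the speed-up of implicit transport? If so, how often and how far?*

| Method | Queries | Infeasible queries |
|---|---|---|
| Projected SGD (Ghadimi et al., 2016) | $O(F_0L_g\sigma_g^2\varepsilon^{-4})$ | none |
| (IT), unconstrained rate (CDJ) | $O(T_1)$ | not controlled |
| Algorithm 1 without probes **(new)** | $\tilde O(T_0)$ | none |
| Any feasible method **(new)** | $\Omega(T_0)$ | none |
| Algorithm 1 with probes **(new)** | $O(T)$ | $O(T_1^4/T^3)$ |
| Any method **(new)** | $T$ | $\Omega(T_1^4/T^3)$ |

*Table 1: Leading terms. Here $L_g$ bounds the Hessian norm, $T_0$ is defined in (1), and $T_1\le T\le cT_0$ for a small constant $c$. Section 3 gives the precise conditions.*

### 1.2 Contributions

Let
$$T_0=F_0\min\Big\{\frac{L_g\sigma_g^2}{\varepsilon^4},\ \frac{L^{1/4}\sigma_g^{3/2}\sigma_h^{1/2}}{\varepsilon^{13/4}}\Big\}.\tag{1}$$
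We allow $L_g=\infty$, as CDJ do, or $\sigma_h=\infty$, which means that no Hessians are available. We work in the regime
$$L\sigma_g^2/\sigma_h^2\le\varepsilon\le L_g^2/L.\tag{2}$$
This is exactly where $T_1$ is no larger than both the cost of SGD and the cost $F_0\sigma_g\sigma_h\varepsilon^{-3}$ of Hessian-based variance reduction. It is also exactly where $T_0\ge T_1$.

- We prove that feasible methods have minimax complexity $\tilde\Theta(T_0)$. The lower bound holds for all randomized methods, on a product of unit simplices that the method knows in full.
- We determine the trade-off between samples and violations for budgets between $T_1$ and $T_0$. It covers the number of infeasible queries, their total distance to $Q$, and their total squared distance.
- We attain these bounds with one momentum method, which replaces the extrapolation in (IT) by rarer and longer probes.
- We show that on self-dual cones, Euclidean balls and wide boxes the probes fit inside the set at no extra cost.

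### 1.3 Related work

**Momentum.** Implicit transport is due to Arnold et al. (2019). Cutkosky and Mehta (2020) used it to obtain the $\varepsilon^{-7/2}$ rate, and Jang and Lee (2026) extend it to methods based on linear minimization oracles. Correcting a gradient estimate by sampled Hessians is due to Arjevani et al. (2020), and to Tran and Cutkosky (2022) in momentum form. Without probes, our recursion is the second-order momentum in the appendix of CDJ. They tune it with the Hessian momentum switched off and obtain $\varepsilon^{-4}$. We show that it becomes a near-optimal feasible method when that momentum is switched on.

**Lower bounds.** Arjevani et al. (2020) prove the unconstrained $\varepsilon^{-7/2}$ and $\varepsilon^{-3}$ bounds, which are the closest results to ours. We borrow hidden chains from Carmon et al. (2020) and their Bernoulli disclosure from Arjevani et al. (2023). Alternating quadratic blocks with nonlinear gates resembles the construction of Zhou (2026).

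**Constraints.** For exact oracles, the preprint arXiv:2612.32206 proves an $\Omega(\varepsilon^{-2})$ barrier under higher-order smoothness. It counts projections onto a set chosen by a resisting oracle. In our model the set is known, projections are free, and the difficulty is statistical. We know of no earlier bound that relates the sample complexity of stationarity to the infeasibility of the queries.

## 2 Preliminaries

**Notation.** Norms are Euclidean for vectors and spectral for Hessians. The letters $c,C$ denote positive universal constants. An instance consists of $x_0\in Q$, an oracle, and a function $f:\mathbb R^d\to\mathbb R$ with
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|,\qquad\|\nabla^2f(x)\|\le L_g,\qquad f(x_0)-\inf_Qf\le F_0.$$

**Assumption 2.1 (noise).** A query at $y\in\mathbb R^d$ uses fresh randomness and returns unbiased estimates $G(y)$ and $\hat H(y)=\hat H(y)^\top$ such that
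$$\mathbb E\|G(y)-\nabla f(y)\|^2\le\sigma_g^2,\qquad\mathbb E\|\hat H(y)-\nabla^2f(y)\|^2\le\sigma_h^2.$$

Let $\mathcal N_Q(x)$ be the normal cone, and let $\operatorname{res}(x)=\operatorname{dist}(-\nabla f(x),\mathcal N_Q(x))$. A method *succeeds on $Q$* if, for every instance, it returns $\hat x\in Q$ with $\operatorname{res}(\hat x)\le\varepsilon$ with probability at least $2/3$. Throughout, we assume (2), that $\varepsilon\le\sigma_g$, and that $L_g$ or $\sigma_h$ is finite.

### 2.1 The constrained cubic step

Given estimates $g_t$ and $H_t$, we use the model of Nesterov and Polyak (2006) with a cap on the step length:
$$s_t\in\operatorname*{arg\,min}_{x_t+s\in Q,\ \|s\|\le D}\Big\{\langle g_t,s\rangle+\tfrac12\langle H_ts,s\rangle+\tfrac M6\|s\|^3\Big\},\qquad x_{t+1}=x_t+s_t.\tag{3}$$
Write $r_t=\|s_t\|$, $e_t=g_t-\nabla f(x_t)$ and $\Sigma_t=H_t-\nabla^2f(x_t)$.

**Lemma 2.2.** *Let $M=\varepsilon/D^2\ge2L$ and $S\ge100F_0/(\varepsilon D)$. Suppose that $\mathbb E\|e_t\|+D\,\mathbb E\|\Sigma_t\|\le\varepsilon/100$ for all $t<S$. Then a uniformly random point among $x_1,\dots,x_S$ has residual at most $\varepsilon$ with probability at least $2/3$.*

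### 2.2 How far a gradient estimate travels

The following intuition explains the scales. A descent path has length about $F_0/\varepsilon$, and an accurate gradient costs $\sigma_g^2/\varepsilon^2$ samples. If an estimate remains accurate over a distance $w$, the total cost is $N/w$, where
$$N=F_0\sigma_g^2/\varepsilon^3.$$
Carrying the estimate that far requires curvature to accuracy $\varepsilon/w$. Curvature may therefore be measured up to a distance $R(w)$ away, where
$$R(w)=\frac{\varepsilon}{Lw}.$$
The two extreme values of $w$ are
$$w_0=\max\Big\{\frac\varepsilon{L_g},\Big(\frac{\varepsilon\sigma_g^2}{L\sigma_h^2}\Big)^{1/4}\Big\},\qquad w_1=\sqrt{\varepsilon/L}.$$
Then $T_0=N/w_0$ and $T_1=N/w_1$. Condition (2) says that $w_0\le w_1$.

## 3 Main theoretical analysis

The sample in (IT) does two jobs: it refreshes the gradient, and it measures curvature along the step. We separate them. Only the second job can require an infeasible point, and it can be done rarely.

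> **Algorithm 1: Cubic Newton with sparse transport**
>
> **Input:** $x_0\in Q$; parameters $D,M,S,\rho>0$, $\alpha,\beta\in(0,1]$ and $q\in[0,1]$.
>
> Let $g_0$ and $H_0$ be means of $\lceil1/\alpha\rceil$ and $\lceil1/\beta\rceil$ samples at $x_0$. For $t=0,\dots,S-1$:
>
> 1. Take the step (3) and set $v_t=H_ts_t$.
> 2. If $s_t\ne0$, then with probability $q$ *probe*: query $y^-=x_t$ and $y^+=x_t+\rho s_t/r_t$, and add to $v_t$ the vector $\frac1q\big[\frac{r_t}{\rho}\big(G(y^+)-G(y^-)\big)-H_ts_t\big]$.
> 3. Query $x_{t+1}$ and set
> $$g_{t+1}=(1-\alpha)(g_t+v_t)+\alpha G(x_{t+1}),\qquad H_{t+1}=(1-\beta)H_t+\beta\hat H(x_{t+1}).$$
>
> **Return** a uniformly random point among $x_1,\dots,x_S$.

The *first-order version* keeps $H_t\equiv0$ and uses no Hessian samples. In both versions, only $y^+$ can be infeasible.

### 3.1 Momentum bounds

**Hessian momentum.** Put $\tilde\sigma_h^2=\sigma_h^2\ln(ed)$.

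**Lemma 3.1.** *For every $t$, we have $(\mathbb E\|\Sigma_t\|^2)^{1/2}\le LD/\beta+\tilde\sigma_h\sqrt{12\beta}$.*

**Gradient momentum.** For later use, we allow any probe points with
$$y^+-y^-=\rho s_t/r_t,\qquad\|y^\pm-x_t\|\le\kappa\rho.\tag{4}$$
Algorithm 1 has $\kappa=1$.

**Lemma 3.2.** *Suppose that $\mathbb E\|\Sigma_t\|^2\le\delta^2$ for all $t$. If $q=0$, then*
$$\mathbb E\|e_t\|\le\sqrt{2\alpha}\,\sigma_g+\frac D\alpha\Big(\delta+\frac{LD}2\Big).$$
*If $q>0$, then*
$$\mathbb E\|e_t\|\le\sqrt{2\alpha}\,\sigma_g+\frac D\alpha\Big(\kappa L\rho+\frac{LD}2\Big)+\frac D{\sqrt{\alpha q}}\Big(\frac{\sqrt2\sigma_g}\rho+\delta+\kappa L\rho\Big).$$

Probing moves the Hessian error from the bias, which has weight $1/\alpha$, to the variance. The gradient noise of the probes enters only through $q\rho^2$, so longer probes can be rarer.

### 3.2 Non-convex rates

Let $\tilde w_0$ be $w_0$ with $\tilde\sigma_h$ in place of $\sigma_h$. The Hessian accuracy available without probes is
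$$\delta(w)=\min\big\{L_g,\ (Lw\varepsilon^2\tilde\sigma_h^2/\sigma_g^2)^{1/3}\big\}.$$
For $w\ge\tilde w_0$ we have $\delta(w)\ge\varepsilon/w$, with equality at $w=\tilde w_0$.

**Theorem 3.3.** *Let $\tilde w_0\le w\le w_1$ and $\delta(w)\le LF_0/\varepsilon$. In each of the following cases, Algorithm 1 can be tuned to succeed on every closed convex $Q$ with $O(N/w)$ queries.*

*(a) $w=\tilde w_0$. All queries are then feasible.*

*(b) $w\le\rho\le\min\{R(w),\sigma_g/\delta(w)\}$. All queries are then within distance $\rho$ of $Q$, and the expected number of infeasible ones is $O(Nw/\rho^2)$.*

### 3.3 A matching lower bound

The main result is a single inequality that covers every pattern of violations. Up to constants, a query at distance $\rho$ from $Q$ is worth at most $1+\rho^2/w^2$ feasible queries, and the gain stops at $\rho=R(w)$.

**Theorem 3.4.** *Let $w_0\le w\le w_1$ and $F_0\ge C\varepsilon R(w)$. There is a product $Q$ of unit simplices, of dimension polynomial in the parameters and their inverses, with the following property. If a randomized method succeeds on $Q$ with at most $T$ queries $y_t$, then on some instance*
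$$T+\frac1{w^2}\,\mathbb E\sum_t\min\{\operatorname{dist}(y_t,Q),R(w)\}^2\ \ge\ c\,\frac Nw.\tag{5}$$

For a feasible method the sum vanishes. Taking $w=w_0$ gives the first consequence.

**Corollary 3.5 (feasible methods).** *If $F_0\ge C\varepsilon R(w_0)$, feasible methods need $\Omega(T_0)$ queries in the worst case. If $F_0\ge\varepsilon R(\tilde w_0)$, then $O(T_0\ln^{1/4}(ed))$ feasible queries suffice. The logarithm is absent when $\sigma_h=\infty$.*

For $p\in[0,2]$, define
$$V_p=\mathbb E\sum_{t:\,y_t\notin Q}\operatorname{dist}(y_t,Q)^p.$$
Thus $V_0$ counts the violations and $V_1$ is their cumulative size.

**Corollary 3.6 (samples against violations).** *Let $F_0\ge C\varepsilon R(w_0)$ and $T_1\le T\le cT_0$. In the worst case, every successful method with at most $T$ queries has*
$$V_p=\Omega\Big(T_1\,w_1^{\,p}\,(T_1/T)^{3-p}\Big).\tag{6}$$
*Algorithm 1 attains this order with $O(T)$ queries, for all $p\in[0,2]$ simultaneously, provided that $w=N/T$ satisfies $\delta(w)\le\min\{\sigma_g/R(w),LF_0/\varepsilon\}$.*

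For example, take a first-order oracle, fix $F_0,L,L_g,\sigma_g$, and let $T=\varepsilon^{-a}$ with $7/2<a<4$. All conditions hold for small $\varepsilon$, and the optimal violations are
$$V_0=\Theta\big(\varepsilon^{-(14-3a)}\big),\qquad V_1=\Theta\big(\varepsilon^{-(10-2a)}\big).$$
They are attained by probes of length about $\varepsilon^{4-a}$.

The proof also shows that when $T=O(T_1)$, a constant expected fraction of the queries must lie at distance $\Omega(\sqrt{\varepsilon/L})$ from $Q$. This is the scale of (IT): CDJ stretch steps of length about $\sqrt{\varepsilon/M}$ by a factor of about $\sqrt{M/L}$.

### 3.4 Extension to sets with room for probes

For $\kappa\ge1$, say that $Q$ has *$(\kappa,\rho)$-room* if the following holds. For every $x\in Q$, every vector $v$ of length $\rho$ parallel to the affine hull of $Q$ equals $y^+-y^-$ for some $y^\pm\in Q$ within distance $\kappa\rho$ of $x$.

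**Theorem 3.7.** *Let $w=\rho=w_1/\sqrt\kappa$ satisfy the hypotheses of Theorem 3.3(b). If $Q$ has $(\kappa,\rho)$-room, then $O(\sqrt\kappa\,T_1)$ feasible queries suffice. One can take:*

1. *$\kappa=1$ for self-dual cones, and for boxes whose sides are at least $\rho$;*
2. *$\kappa=b/a$ for sets between concentric balls of radii $a\le b$, if $\rho\le2a$;*
3. *$\kappa=\sqrt A$ for products of simplices with $A$ vertices each, if $\rho\le2/\sqrt A$.*

In particular, the ball constraint suggested by CDJ can be respected at no extra cost. Item 3 shows that the hard sets in Theorem 3.4 must use large simplices.

## 4 Discussion and Limitations

**Oracle model.** As in Arjevani et al. (2020), the hard oracle satisfies the two noise conditions separately. Its Hessian sample is not the derivative of its gradient sample. Its Hessian error is bounded almost surely, but the bound can be much larger than $\sigma_h$. We make no claim outside regime (2). For fixed finite $\sigma_h$, that regime ends when $\varepsilon$ falls below $L\sigma_g^2/\sigma_h^2$.

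**Stationarity measure.** We study first-order stationarity only. The lower bound also holds for the gradient mapping with step $1/L_g$, as shown at the end of Appendix B. We do not claim it for the Frank–Wolfe gap.

**Implementation.** The constrained subproblem (3) can be hard to solve globally. The proofs use only that $s_t$ satisfies its first-order optimality condition and has nonpositive model value. We have not optimized constants or run experiments.

**Geometry.** The sharp dependence on $\kappa$ remains open, as does the dimension-free complexity on a single simplex.

## 5 Conclusion

On general convex sets, any method as fast as implicit transport must violate the constraint on a constant fraction of its queries, and by a comparable distance. Spending $\lambda$ times more samples reduces the optimal number of violations by a factor $\lambda^3$. This continues up to a budget of about $T_0$, where feasible queries suffice.

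## A Proofs of the upper bounds

### A.1 Proof of Lemma 2.2

Put $E_t=\|e_t\|+D\|\Sigma_t\|$. The model value at $s_t$ is nonpositive, so Taylor's inequality gives
$$f(x_{t+1})-f(x_t)\le-\tfrac{M-L}6r_t^3+DE_t\le-\tfrac M{12}r_t^3+DE_t.$$
Let $\tau$ be uniform on $\{0,\dots,S-1\}$. Summing over $t$ and using $MD^3=\varepsilon D$, we get
$$\frac{\varepsilon D}{12}\Pr(r_\tau=D)\le\frac{F_0}S+\frac{\varepsilon D}{100}\le\frac{\varepsilon D}{50}.$$
Hence $\Pr(r_\tau=D)\le0.24$.

If $r_t<D$, the cap is inactive and $-(g_t+H_ts_t+\frac M2r_ts_t)\in\mathcal N_Q(x_{t+1})$. Therefore
$$\operatorname{res}(x_{t+1})\le E_t+\tfrac{L+M}2D^2\le E_t+\tfrac34\varepsilon.$$
By Markov's inequality, $\Pr(E_\tau>\varepsilon/4)\le0.04$. The failure probability is at most $0.28$. ∎

### A.2 Proof of Lemma 3.1

For $p\ge2$, the Schatten norm satisfies (Ball et al., 1994)
$$\|X+Y\|_p^2+\|X-Y\|_p^2\le2\|X\|_p^2+2(p-1)\|Y\|_p^2.$$
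Thus $\lambda\mapsto\|X+\lambda Y\|_p^2-(p-1)\lambda^2\|Y\|_p^2$ is concave and lies below its tangent at $0$. For martingale differences $X_i$, the linear terms have mean zero, so
$$\mathbb E\Big\|\sum_iX_i\Big\|_p^2\le(p-1)\sum_i\mathbb E\|X_i\|_p^2.$$
With $p=2\ln(ed)$ we have $d^{2/p}\le e$, and hence
$$\mathbb E\Big\|\sum_iX_i\Big\|^2\le6\ln(ed)\sum_i\mathbb E\|X_i\|^2.\tag{7}$$

The Hessian error obeys
$$\Sigma_{t+1}=(1-\beta)\big(\Sigma_t+\nabla^2f(x_t)-\nabla^2f(x_{t+1})\big)+\beta\big(\hat H(x_{t+1})-\nabla^2f(x_{t+1})\big).$$
After unrolling, the drift terms have total norm at most $LD/\beta$. The rest is a weighted sum of sample errors. The squared weights sum to at most $\beta$ over the initial batch, and to at most $\beta$ over the later samples. Now apply (7). ∎

### A.3 Proof of Lemma 3.2

Let $\mathbb E_t$ condition on everything up to the choice of $s_t$. Define
$$b_t=\mathbb E_tv_t-\nabla f(x_{t+1})+\nabla f(x_t),\qquad\nu_t=v_t-\mathbb E_tv_t.$$
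Then
$$e_{t+1}=(1-\alpha)(e_t+b_t+\nu_t)+\alpha\big(G(x_{t+1})-\nabla f(x_{t+1})\big).$$
Unroll this recursion. The terms coming from $e_0$ and from the samples in step 3 are orthogonal, with total second moment at most $2\alpha\sigma_g^2$. The $\nu_i$ are martingale differences. Hence
$$\mathbb E\|e_t\|\le\sqrt{2\alpha}\,\sigma_g+\frac1\alpha\max_i\mathbb E\|b_i\|+\frac1{\sqrt\alpha}\max_i\big(\mathbb E\|\nu_i\|^2\big)^{1/2}.\tag{8}$$

If $q=0$, then $\nu_t=0$ and $\|b_t\|\le D\|\Sigma_t\|+LD^2/2$.

Suppose that $q>0$. If $s_t=0$, then $b_t=\nu_t=0$. Otherwise, let $\bar H$ be the average of $\nabla^2f$ over the segment $[y^-,y^+]$. By (4), we have $\mathbb E_tv_t=\bar Hs_t$ and $\|\bar H-\nabla^2f(x_t)\|\le\kappa L\rho$. Therefore
$$\|b_t\|\le\kappa L\rho D+\frac{LD^2}2,\qquad\mathbb E_t\|\nu_t\|^2\le\frac{D^2}q\Big(\frac{2\sigma_g^2}{\rho^2}+\big(\|\Sigma_t\|+\kappa L\rho\big)^2\Big).$$
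Substituting into (8) proves both claims. ∎

### A.4 Proof of Theorem 3.3

Set $\eta=1/400$, $\delta=\delta(w)$, and
$$\alpha=\frac{\eta^2\varepsilon^2}{\sigma_g^2},\qquad D=\eta\alpha w,\qquad M=\frac\varepsilon{D^2},\qquad S=\Big\lceil\frac{100F_0}{\varepsilon D}\Big\rceil.$$
Since $D\le w/2$ and $w\le w_1$, we have $M\ge2L$ and $2LD\le\varepsilon/w\le\delta$.

**Hessian error.** If $\delta=L_g$, use the first-order version, for which $\|\Sigma_t\|\le\delta$. Otherwise take $\beta=2LD/\delta\le1$. Then $LD\tilde\sigma_h^2=\eta^3\delta^3$, and Lemma 3.1 gives
$$(\mathbb E\|\Sigma_t\|^2)^{1/2}\le\delta/2+\sqrt{24\eta^3}\,\delta\le\delta.$$

**Case (a).** Take $q=0$. Here $\delta=\varepsilon/w$, so Lemma 3.2 gives
$$\mathbb E\|e_t\|+D\delta\le\big(\sqrt2+\tfrac32+1\big)\eta\varepsilon\le\varepsilon/100.$$

**Case (b).** Take $q=w^2/\rho^2$. With $\kappa=1$, the hypotheses imply
$$\kappa L\rho\le\varepsilon/w\le\delta\le\sigma_g/\rho.\tag{9}$$
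Moreover, $D/\sqrt{\alpha q}=\eta^2\varepsilon\rho/\sigma_g$ and $D\delta\le\eta\alpha\sigma_g\le\eta\varepsilon$. Lemma 3.2 gives
$$\mathbb E\|e_t\|+D\delta\le\big(\sqrt2+\tfrac32+(2+\sqrt2)\eta+1\big)\eta\varepsilon\le\varepsilon/100.$$

Lemma 2.2 proves success in both cases.

**Query count.** We have $w\le R(w)\le\delta/L\le F_0/\varepsilon$. Hence $S=O(N/w)$, and each initial batch has size at most $S$. Every iteration makes at most three queries. The expected number of probes is at most $qS$, which is $O(Nw/\rho^2)$ in case (b). ∎

### A.5 Proof of Theorem 3.7

Choose feasible probe points satisfying (4). Since $\kappa L\rho=\varepsilon/w$, the inequalities (9) still hold, and the proof of case (b) applies unchanged. It remains to check the examples.

1. For a self-dual cone, take $y^\pm=x+\Pi_Q(\pm v)$, where $\Pi_Q$ is the projection. Moreau's decomposition gives $y^+-y^-=v$. For a box, use in coordinate $i$ the endpoints of a feasible interval of length $|v_i|$ that contains $x_i$.
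2. If $o$ is the common center, take $y^\pm=(1-\frac\rho{2a})x+\frac\rho{2a}(o\pm\frac a\rho v)$.
3. Work in one simplex at a time. Let $v^\pm$ be the positive and negative parts of the corresponding component $v$. Their common mass is $m\le\frac12\sqrt A\|v\|\le1$. The points $y^\pm=(1-m)x+v^\pm$ are feasible, and $\|y^\pm-x\|\le2m\le\sqrt A\|v\|$. Sum the squares over the simplices. ∎

## B Proof of Theorem 3.4

A direction spread over $k$ coordinates of a simplex can be followed for a distance of only $k^{-1/2}$. We chain such directions by bilinear links. A link then produces a weak signal at every feasible point, and a stronger one only outside $Q$. Gates divide the chain into stages, so that one Hessian discloses at most one new stage.

Write $R=R(w)\ge w$. We may assume that $T\le N/w$, since otherwise (5) holds for any $c\le1$.

### B.1 The set

Let $\ell\in[C_0w,2C_0w]$ be an integer power of two, where the universal constant $C_0\ge2$ is fixed below. Put
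$$k=\max\{1,\ell^{-2}\},\quad K=\lceil R/w\rceil,\quad\bar\ell=K\ell,\quad n=\Big\lfloor\frac{F_0}{10\varepsilon\bar\ell}\Big\rfloor,\quad J=n(K+1).$$
Since $R\le\bar\ell\le4C_0R$, the hypothesis on $F_0$ gives $n\ge1$.

Divide the indices $1,\dots,J$ into $n$ consecutive *stages*. Each stage has $K$ *short* indices with $\ell_j=\ell$, followed by one *long* index with $\ell_j=\bar\ell$. Index $j$ owns a block $x^{(j)}$ of $k\ell_j^2$ rows, which is an integer number. Every row ranges over the unit simplex in $\mathbb R^A$, where $A\ge k$ is chosen last. This defines $Q$. Let $x_0$ have uniform rows.

In each row, mark an independent uniformly random set of $k$ entries. Let $u_j$ be the indicator of the marked entries of block $j$, divided by $k\ell_j$. These vectors are orthonormal. Put $z_j(x)=\langle u_j,x\rangle$. Then
$$0\le z_j(x)\le\ell_j\quad\text{for all }x\in Q.\tag{10}$$

### B.2 The objective

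Fix smooth functions $\psi,\chi:\mathbb R\to[0,1]$ as follows. The function $\psi$ is nondecreasing, equals $0$ on $(-\infty,\frac14]$, and equals $1$ on $[\frac12,\infty)$. The function $\chi$ equals $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$. For $a=(a_0,\dots,a_{K+1})$, let
$$\Phi(a)=\psi(a_0)\,\chi(\|a\|^2)\Big(\frac{a_1}K+\sum_{m=1}^Ka_ma_{m+1}\Big).$$
This function is supported in the ball of radius $2$. On that ball, each factor and its first three derivatives are bounded in operator norm, uniformly in $K$. So the same holds for $\Phi$.

With $\Lambda=4\varepsilon/\ell$ and the convention $z_0=\bar\ell$, define
$$W(z)=\Lambda\bar\ell^{\,2}\sum_{i=0}^{n-1}\Phi\Big(\frac{(z_{i(K+1)},\dots,z_{(i+1)(K+1)})}{\bar\ell}\Big).$$
We call $z_{i(K+1)}$ the *gate* of the corresponding summand. Let $B$ be the larger of $n\bar\ell$ and the square root of the number of rows, so that $\|x\|\le B$ on $Q$. Finally, set
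$$\zeta(x)=\chi(\|x\|^2/B^2),\qquad h(x)=\zeta(x)W(z(x)),$$
$$\varphi(x)=\sum_j\frac\varepsilon{\ell_j}\|x^{(j)}\|^2,\qquad f=\varphi-h.$$

**Smoothness.** Summands of $W$ with indices $i$ of equal parity use disjoint variables. Hence
$$|W|\le Cn\Lambda\bar\ell^{\,2},\quad\|\nabla W\|\le Cn\Lambda\bar\ell,\quad\|\nabla^2W\|\le C\Lambda,\quad\|\nabla^3W\|\le C\Lambda/\bar\ell.$$
Also, $\|\nabla^m\zeta\|\le C/B^m$ for $m\le3$, and $B\ge n\bar\ell$. The product rule gives $\|\nabla^2h\|\le C\Lambda$ and $\|\nabla^3h\|\le C\Lambda/\bar\ell$. Moreover, $\|\nabla^2\varphi\|\le2\varepsilon/\ell$. We fix $C_0$ so large that
$$\max\{\|\nabla^2h\|,\|\nabla^2f\|\}\le\frac\varepsilon w\le L_g,\qquad\|\nabla^3f\|\le\frac\varepsilon{wR}=L.\tag{11}$$

**Initial gap.** Since $A\ge k$, we have $\varphi(x_0)\le\varepsilon\sum_j\ell_j=2n\varepsilon\bar\ell$. By (10), on $Q$ we have
$$0\le h\le n\Lambda(K\ell^2+\ell\bar\ell)=8n\varepsilon\bar\ell.$$
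As $\varphi\ge0$, the gap is at most $10n\varepsilon\bar\ell\le F_0$.

**Lemma B.1.** *If $x\in Q$ and $\operatorname{res}(x)\le\varepsilon$, then $z_j(x)\ge\ell_j/2$ for all $j$.*

*Proof.* On $Q$, all factors involving $\chi$ equal $1$ and have zero gradient. By (10) and $\psi'\ge0$, every summand of $W$ has nonnegative partial derivatives there.

Suppose that the claim holds for all indices below $j$. Then the gate of the stage containing $j$ is at least $\bar\ell/2$, so its factor $\psi$ equals $1$. If $j$ is first in its stage, then $\partial_jW\ge\Lambda\ell$. Otherwise $\partial_jW\ge\Lambda z_{j-1}\ge\Lambda\ell/2$. In both cases, $\lambda:=\partial_jW/(2\varepsilon)\ge1$.

Block $j$ of $\nabla f(x)$ equals $\frac{2\varepsilon}{\ell_j}(x^{(j)}-\lambda\ell_ju_j)$. Let $\Pi$ be the projection onto the feasible set of that block. The residual bound implies
$$x^{(j)}=\Pi(\lambda\ell_ju_j+\xi)\quad\text{for some }\xi\text{ with }\|\xi\|\le\ell_j/2.$$
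Each row of $\ell_ju_j$ is uniform on its marked entries, so $\Pi(\lambda\ell_ju_j)=\ell_ju_j$ for $\lambda\ge1$. Projections are nonexpansive, so $\|x^{(j)}-\ell_ju_j\|\le\ell_j/2$. This gives $z_j\ge\ell_j/2$. ∎

### B.3 The oracle

If $\|x\|>2B$, then $h$ vanishes near $x$, and the oracle returns the exact derivatives of $\varphi$. Suppose from now on that $\|x\|\le2B$.

Fix a threshold $0<\theta\le\ell/8$, specified below. Let $\pi=\pi(x)$ be the largest $j\ge1$ with $|z_j(x)|>\theta$, or $0$ if there is none. Let $\bar z$ be $z(x)$ with all coordinates after $\pi$ set to zero. Split $\nabla h=P_0+P_1+P_2$, where
$$P_0=W(\bar z)\nabla\zeta+\zeta\sum_{j=1}^{\pi}\partial_jW(\bar z)u_j,\qquad P_1=\zeta\,\partial_{\pi+1}W(\bar z)\,u_{\pi+1}.$$
We set $P_1=0$ if $\pi=J$.

**The remainder is small.** For $j\ge\pi+2$, coordinate $j$ of $\bar z$ and its neighbors are zero. Since $\psi$ vanishes near $0$, this gives $\partial_jW(\bar z)=0$. Thus $P_0+P_1$ is the formula for $\nabla h$ with $\bar z$ in place of $z$, and
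$$\|P_2\|\le C\Lambda\|z-\bar z\|\le C\Lambda\theta\sqrt J.$$

**The next link is weak near $Q$.** If $\pi+1$ is first in its stage, then $\|P_1\|\le\Lambda\ell$. Otherwise $\pi$ is short and $\|P_1\|\le\Lambda|z_\pi|$. In that case (10) gives $|z_\pi|\le\ell+\operatorname{dist}(x,Q)$, and the cutoff in $\Phi$ makes $P_1$ vanish if $|z_\pi|\ge2\bar\ell$. In all cases,
$$\|P_1\|\le\Gamma(x):=\Lambda\big(\ell+\min\{\operatorname{dist}(x,Q),2\bar\ell\}\big).$$

**The reply.** Draw independent Bernoulli variables $X$ and $X'$ with means
$$p(x)=\min\Big\{1,\frac{2\Gamma(x)^2}{\sigma_g^2}\Big\},\qquad p'=\frac wR\cdot\frac{\varepsilon^2}{\sigma_g^2}\le1.$$
These means do not depend on the marks. The oracle returns
$$G=\nabla\varphi-P_0-\frac X{p(x)}P_1-\frac{X'}{p'}P_2,\qquad\hat H=\nabla^2\varphi-\frac{X'}{p'}\nabla^2h.$$
Both estimates are unbiased. The term with $P_1$ has variance $(1/p(x)-1)\|P_1\|^2\le\sigma_g^2/2$. Choose $\theta$, independently of $A$, so that $(C\Lambda\theta)^2J\le p'\sigma_g^2/2$. Then the gradient variance is at most $\sigma_g^2$. By (11) and $w\ge w_0$,
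$$\mathbb E\|\hat H-\nabla^2f\|^2\le\frac{\varepsilon^2}{w^2p'}=\frac{\varepsilon\sigma_g^2}{Lw^4}\le\sigma_h^2.$$
Assumption 2.1 therefore holds for every choice of marks.

**Locality.** Suppose it is given that $\pi(x)\le I$. Then:

- $\pi(x)$ and $P_0$ can be computed from $x$ and $u_1,\dots,u_I$.
- $P_1$ needs at most $u_{I+1}$ in addition.
- $P_2$ and $\nabla^2h$ need only the $u_j$ with $j\le I+K+1$. Indeed, every summand whose gate has index greater than $I$ vanishes near $x$, because $\theta<\bar\ell/4$.

### B.4 Counting disclosures

Run the method with random marks. Draw the coins $X_t,X_t'$ at every query, including queries of norm greater than $2B$. Define the counter
$$I_0=0,\qquad I_t=I_{t-1}+X_t+(K+1)X'_t,$$
and let $I_{\rm end}$ be its final value.

Couple this run with a simulated run that uses the same randomness. At query $t$, the simulation computes $\pi$ using only indices $j\le I_{t-1}$. It then forms the reply with $u_j$ replaced by zero for all $j>I_t$. The simulation reads $u_j$ only when the counter reaches $j$. Conditionally on its history, the unread marks therefore keep their original distribution.

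Call a simulated query, or the simulated output, *lucky* if its norm is at most $2B$ and $|z_j|>\theta$ for some index $j$ not yet read. For a fixed point $y$, Cauchy–Schwarz bounds $z_j(y)^2$ by the sum of the squared marked entries of $y^{(j)}$. Each entry is marked with probability $k/A$, so conditionally on the history,
$$\sum_{j\text{ unread}}\mathbb E\,z_j(y)^2\le\frac kA\|y\|^2.$$
The probability that some point is lucky is thus at most $4(T+1)B^2k/(A\theta^2)$. None of $B,k,\theta$ depends on $A$, and $T\le N/w$. A polynomially large $A$ makes this probability at most $1/6$.

If no point is lucky, locality shows by induction that the two runs coincide. If the output is also $\varepsilon$-stationary, Lemma B.1 gives $z_J(\hat x)>\theta$, which forces $I_{\rm end}\ge J$. In the real run, therefore,
$$\Pr(I_{\rm end}\ge J)\ge\tfrac23-\tfrac16=\tfrac12.$$
Taking expectations gives
$$\frac J2\le\mathbb EI_{\rm end}\le\mathbb E\sum_tp(y_t)+T(K+1)p'.\tag{12}$$

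It remains to substitute the parameters. Since $K\le2R/w$ and $\ell\ge w$,
$$p(y)\le1024\,\frac{\varepsilon^2}{\sigma_g^2}\Big(1+\frac{\min\{\operatorname{dist}(y,Q),R\}^2}{w^2}\Big),\qquad(K+1)p'\le3\,\frac{\varepsilon^2}{\sigma_g^2}.$$
Also,
$$J\ge nK\ge\frac{F_0}{20\varepsilon\ell}\ge\frac{F_0}{40C_0\varepsilon w}.$$
Inserting these bounds into (12) proves (5) on average over the marks. Hence (5) holds for some fixed choice of marks. ∎

**The gradient mapping.** Suppose that $L_g<\infty$, and let $x^+=\Pi_Q(x-\nabla f(x)/L_g)$. If $L_g\|x-x^+\|\le\varepsilon/2$, then $\operatorname{res}(x^+)\le\varepsilon$ and $\|x-x^+\|\le w/2\le\ell/4$. Lemma B.1 gives $z_J(x)\ge\ell/4>\theta$, so the same proof applies to this criterion.

## C Proof of Corollary 3.6

Let $c_*\le1$ be the constant in (5), and take $w=c_*N/(2T)$. For $T_1\le T\le c_*T_0/2$, this value lies in $[w_0,w_1]$. Since $R(w)\le R(w_0)$, Theorem 3.4 applies and gives
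$$\mathbb E\sum_t\min\{\operatorname{dist}(y_t,Q),R(w)\}^2\ge Tw^2.\tag{13}$$
For $u>0$ and $p\in[0,2]$, we have $\min\{u,R\}^2\le R^{2-p}u^p$. Using $R(w)=w_1^2/w$, we obtain
$$V_p\ge Tw^2R(w)^{p-2}=Tw_1^{\,p}\,(w/w_1)^{4-p}.$$
As $w/w_1=c_*T_1/(2T)$, this is (6).

Queries within distance $w/2$ of $Q$ contribute at most $Tw^2/4$ to (13). The expected number of queries farther away is therefore at least $\frac34T(w/w_1)^4$. When $T=O(T_1)$, this is a constant fraction of $T$, and $w=\Omega(\sqrt{\varepsilon/L})$.

For the upper bound, apply Theorem 3.3(b) with $w=N/T$ and $\rho=R(w)$. It uses $O(T)$ queries and gives
$$V_p=O\big(NwR(w)^{p-2}\big)=O\big(T_1w_1^{\,p}(T_1/T)^{3-p}\big).\qquad∎$$
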